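# Approximate Differentiability of Proximal Mappings

Claude

*Autonomous unpublished manuscript*

We determine the strictly convex coercive kernels $k$ on $\mathbb R^m$, $m\ge2$, for which the proximal mapping of every proper, lower semicontinuous, bounded below function is approximately differentiable almost everywhere. The condition is that the graph of $\partial k$ be a countable union of sets on which a strengthened monotonicity inequality holds. No smoothness is assumed. The same condition characterizes the strictly convex normed spaces of finite dimension $n\ge3$ in which all metric projections onto closed sets have this property. It holds for real analytic norms, and it holds for $\ell_p^n$, $1<p<\infty$, exactly when $p\ge2$.

---

On a Hilbert space the proximal mapping of any function, convex or not, is a monotone relation. After proving this fact, Penot [15, Section 1] asks whether the argument extends to other kernels and other spaces. We study this question in finite dimensions.

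Let $Y=\mathbb R^m$ with $m\ge2$. By a *kernel* we mean a strictly convex function $k:Y\to\mathbb R$ such that $k(v)\to\infty$ as $|v|\to\infty$. Throughout, $f:Y\to\mathbb R\cup\{\infty\}$ is lower semicontinuous, bounded below and not identically $\infty$. Its *proximal multimapping* is
$$P^f(w):=\operatorname*{argmin}_{x\in Y}\,\bigl(f(x)+k(w-x)\bigr).$$
This covers the kernels $r^{-1}h(\|\cdot\|)$ of [15] when the norm is strictly convex and $h$ is increasing and strictly convex. For such a kernel and for the indicator function of a closed set $C$, one gets the metric projection $P_C$.

Monotonicity itself holds only for the quadratic kernel (Lemma 1.1), so the real question is whether its consequences survive. By Minty's theorem [14], the graph of a monotone relation lies on a Lipschitz manifold of dimension $m$. This is why a proximal mapping has a Jacobian and can serve in a change of variables. We say that a mapping is *countably Lipschitzian* on a measurable set if that set is covered, up to a null set, by countably many measurable sets on which the mapping is Lipschitzian. This property is equivalent to approximate differentiability almost everywhere [8, 3.1.8 and 3.1.16]. It makes sense for $P^f$, which is single-valued almost everywhere.

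The known results rest on curvature assumptions. Asplund [4] proved that Euclidean metric projections are differentiable almost everywhere. Abatzoglou [1] extended this to norms whose square has a positive definite Hessian off $0$; see also [11, 17]. Sjödin [16] treated the components of $P_C$ in $\ell_p^n$ for $p>2$. In optimal transport, where the optimal maps are proximal mappings, approximate differentiability is proved in [3, Theorem 6.2.7] for smooth kernels with a positive definite Hessian off $0$. Related results under nondegeneracy assumptions are in [10, 13]. The countable Lipschitz property is also a key step in the solution of Monge's problem in [6].

We give a necessary and sufficient condition (Theorems 4.1 and 4.3). The graph of $\partial k$ must be a countable union of sets, on each of which, for some $c>0$, any two elements $(v,p)$, $(v',p')$ satisfy
$$k(\bar v+b)+k(\bar v-b)-2k(\bar v)\le\langle p'-p,\,v'-v\rangle\qquad\text{for } |b|\le c\,|v'-v|,\tag{A}$$
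where $\bar v=(v+v')/2$. Real analytic kernels satisfy this condition, however degenerate their Hessians are, but some $C^\infty$ kernels do not. It fails for $k(v)=\sum|v_i|^p$ when $1<p<2$. For that cost an optimal map between two bounded densities may therefore have no approximate derivative on a set of positive measure. Ordinary differentiability is not considered here.

For sufficiency we view the segments joining $w$ to $P^f(w)$ as trajectories of particles. Condition (A) bounds the shear between neighboring trajectories, and a blow-up argument turns this bound into Lipschitz estimates (Section 2). For necessity we construct layers of particles sliding past each other at infinitely many scales (Section 3).

## 1. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm of a vector and for the Lebesgue measure of a set. Let us first settle the literal form of the question.

**LEMMA 1.1.** *If $P^f$ is monotone for every $f$, then $k$ is the sum of an affine function and a multiple of $|\cdot|^2$.*

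*Proof.* Set $\Delta(v;a,b)=k(v+a+b)+k(v)-k(v+a)-k(v+b)$. Let $f(0)=0$, $f(-b)=k(v)-k(v+b)$, and $f=\infty$ elsewhere. If $\Delta\le0$, then $0\in P^f(v)$ and $-b\in P^f(v+a)$, so that $\langle a,b\rangle\le0$. By continuity $\Delta\ge0$ when $a\perp b$. Since $\Delta(v;a,-b)=-\Delta(v-b;a,b)$, in fact $\Delta=0$ when $a\perp b$. The distributional Hessian of $k$ is therefore of the form $\lambda I$, and $\partial_i\lambda=\partial_j(\partial_i\partial_jk)=0$ for $j\ne i$. ∎

Let $\Gamma$ be the graph of $\partial k$. For $g=(v,p)$ and $g'=(v',p')$ in $\Gamma$ we set $z=v'-v$ and
$$D_g(y):=k(v+y)-k(v)-\langle p,y\rangle,\qquad H:=\langle p'-p,z\rangle=D_g(z)+D_{g'}(-z).$$

**DEFINITION 1.2.** A set $Q\subset\Gamma$ is *ample* if there is $c>0$ such that (A) holds for all $g,g'\in Q$. It is *$\sigma$-ample* if it is a countable union of ample sets.

The closure of an ample set is ample. Inequality (A) always holds for $b=z/2$, so ampleness asks that the other directions be not much more curved than the direction of $z$. It is related to the roundness of sections studied in [12], but it bears only on pairs in $Q$. The definition and the next lemma apply to any finite convex function.

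**LEMMA 1.3.** *The set $Q$ is ample if and only if there is $K\ge1$ such that $D_g(z/2+b)\le KH$ for all $g,g'\in Q$ and $|b|\le|z|/K$.*

*Proof.* The left side of (A) equals $D_g(z/2+b)+D_g(z/2-b)-2D_g(z/2)$, and $0\le D_g(z/2)\le H/2$. Thus (A) gives $D_g(z/2+b)\le2H$. Conversely, the stated condition bounds the left side of (A) by $2KH$ for $|b|\le|z|/K$. That side is convex in $b$ and vanishes at $0$, so (A) holds with $c=1/(2K^2)$. ∎

We now introduce a time parameter. For $t>0$ let
$$F(t,w)=F_t(w):=\min_{v\in Y}\bigl(f(w-tv)+tk(v)\bigr),$$
and let $V_t(w)$ be the set of minimizers, so that $P^f(w)=w-V_1(w)$. The multimapping $(t,w)\mapsto V_t(w)$ is locally bounded, with nonempty values and closed graph. The function $F$ is locally Lipschitzian, and the convexity of $k$ gives
$$F_{t+s}(w+sy)\le F_t(w)+sk(y)\qquad(s>0,\ y\in Y).\tag{1}$$
A *ray up to time $T$* is a path $\gamma(t)=w-(T-t)v$, $0\le t\le T$, whose *velocity* $v$ belongs to $V_T(w)$.

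**LEMMA 1.4.** *Let $\gamma$ be a ray up to time $T$ with velocity $v$.*

(a) *For $0<t<T$ one has $V_t(\gamma(t))=\{v\}$ and $F_t(\gamma(t))=F_T(\gamma(T))-(T-t)k(v)$.*

(b) *If $0<t\le T$ and $F_t$ is differentiable at $\gamma(t)$, then its gradient $p$ belongs to $\partial k(v)$ and is the same for all such $t$. If $F$ is differentiable at $(t,\gamma(t))$, then $\partial_tF=k(v)-\langle p,v\rangle$ at that point.*

*Proof.* For $v'\in V_t(\gamma(t))$ we have
$$\begin{aligned}F_T(\gamma(T))&\le f(\gamma(t)-tv')+Tk\Bigl(\frac{tv'+(T-t)v}{T}\Bigr)\le F_t(\gamma(t))+(T-t)k(v)\\&\le f(\gamma(0))+Tk(v)=F_T(\gamma(T)).\end{aligned}$$
Strict convexity yields (a).

The convex function $f(\gamma(0))+tk((\cdot-\gamma(0))/t)$ majorizes $F_t$ and agrees with it at $\gamma(t)$, so $p\in\partial k(v)$. For $t<t'$, (1) gives $F_{t'}(\gamma(t')+a)\le F_t(\gamma(t)+a)+(t'-t)k(v)$, with equality at $a=0$. Hence the two gradients agree when they exist. The last formula follows by differentiating along $\gamma$. ∎

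In particular, by strict convexity, $V_t$ is single-valued wherever $F_t$ is differentiable.

A *bundle* is a compact set $\Lambda$ of rays up to the same time $T$. For $S\subset\Lambda$ we write $S_t=\{\gamma(t):\gamma\in S\}$. For $0<t<T$ the map $\gamma\mapsto\gamma(t)$ is a homeomorphism onto $\Lambda_t$, so the velocity is a continuous function on $\Lambda_t$. The next estimate, and its proof by finite approximation, are known from [5, 7].

**LEMMA 1.5.** (a) *There is a countable family of bundles such that, for each $t>0$, almost every point of $Y$ lies in $\Lambda_t$ for a bundle of the family with $T>t$.*

(b) *For a Borel subset $S$ of a bundle and $0<t<t'<T$,*
$$(t/t')^m\,|S_{t'}|\le|S_t|\le\Bigl(\frac{T-t}{T-t'}\Bigr)^m|S_{t'}|.$$

*Proof.* For a compact set $A$ and $0<t<T$, let $A^t$ be the compact set of points $\gamma(t)$, where $\gamma$ is a ray up to time $T$ ending in $A$. We claim that $|A^t|\ge(t/T)^m|A|$.

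Choose points $x_i$ such that the pairs $(x_i,f(x_i))$ are dense in the graph of $f$ over its domain. Let $f^n$ equal $f$ at $x_1,\dots,x_n$ and $\infty$ elsewhere. By Dini's theorem the corresponding functions $F^n_T$ converge to $F_T$ uniformly on $A$. Send $w\in A$ to $x_i+(t/T)(w-x_i)$, where $x_i$ is the first point realizing $F_T^n(w)$. This map is a piecewise homothety, and it is injective by Lemma 1.4(a). Its image thus has measure $(t/T)^m|A|$. These images are uniformly bounded, and by lower semicontinuity their cluster points as $n\to\infty$ lie in $A^t$. The claim follows.

If $A$ is a ball, $A^t$ lies within distance $O(T-t)$ of $A$. Letting $T\downarrow t$ gives (a), with the bundles defined by $T\in\mathbb Q$ and $|\gamma(T)|\le j$, $j\in\mathbb N$.

The first inequality in (b) follows from the claim and inner regularity. For the second one, take the kernel $k(-\,\cdot)$ and the function equal to $-F_T$ on $\Lambda_T$ and to $\infty$ elsewhere. By (1) and Lemma 1.4(a), the paths $\tau\mapsto\gamma(T-\tau)$ are rays for these data up to any time less than $T$. Apply the first inequality to them. ∎

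**LEMMA 1.6.** *If the velocity of a bundle is countably Lipschitzian on $\Lambda_{t_1}$ for one $t_1\in(0,T)$, then it is so on every $\Lambda_t$, $0<t<T$, and on $\{(t,\gamma(t)):0<t<T,\ \gamma\in\Lambda\}$.*

*Proof.* The bijection $\gamma(t_1)\mapsto\gamma(t)$ is countably Lipschitzian. Both it and its inverse preserve null sets, by Lemma 1.5(b). By the area formula its approximate Jacobian is nonzero almost everywhere. Hence its inverse is countably Lipschitzian [8, 3.2.2]. The same reasoning applies to $(t,\gamma(t_1))\mapsto(t,\gamma(t))$. ∎

## 2. CONSEQUENCES OF AMPLENESS

In this section we fix $t_0>0$ and a bundle $\Lambda$ up to a time $T>t_0$. We suppose that $F_{t_0}$ is differentiable at each point of $\Lambda_{t_0}$ and that the pairs $g(\gamma)=(v,\nabla F_{t_0}(\gamma(t_0)))$, $\gamma\in\Lambda$, form an ample set. We put
$$s=\tfrac14\min(t_0,T-t_0),\qquad I=[t_0-s,t_0+s],\qquad E=\{(t,\gamma(t)):t\in I,\ \gamma\in\Lambda\},$$
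and we regard the velocity $v$ as a function on $E$. For $Z=(t,x)$ and $a\in Y$ we write $Z+a=(t,x+a)$ and $\Delta_a\phi(Z)=\phi(Z+a)-\phi(Z)$.

The following lemma is the only place in this section where ampleness is used. It shows that the shear between two trajectories can be charged to one of them so that each trajectory bears a bounded total.

**LEMMA 2.1.** *There are a constant $C$ and Borel sets $E^a\subset E\cap(E-a)$, $a\in Y$, such that $E^a\cup(E^{-a}-a)$ covers almost all of $E\cap(E-a)$ and*
$$\int_I\bigl(1_{E^a}|\Delta_av|\bigr)(t,\gamma(t))\,dt\le C|a|\qquad\text{for every }\gamma\in\Lambda.$$

*Proof.* Let $Z$ and $Z+a$ lie on rays with pairs $g$ and $g'$. We put $Z$ in $E^a$ if $F$ is differentiable at $Z+a$ and $D_{g'}(-z)\ge H/2$. The covering property follows from $H=D_g(z)+D_{g'}(-z)$.

Fix $a\neq0$ and $\gamma$, with $g(\gamma)=g=(v,p)$. Set
$$G(t,y)=F_t(\gamma(t)+y)-F_t(\gamma(t))-\langle p,y\rangle .$$
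By (1) and Lemma 1.4(a), the Lipschitzian function $\theta=G(\cdot,a)$ is nonincreasing on $I$, and
$$G(t,y)\le sD_g(y/s),\qquad G(t,-y)\ge-sD_g(y/s)\qquad(|t-t_0|\le2s).\tag{2}$$
When $(t,\gamma(t))\in E^a$, let $g'$, $z$, $H$ refer to the ray through $(t,\gamma(t)+a)$. Lemma 1.4(b) gives $-\theta'(t)=D_{g'}(-z)\ge H/2$.

Let $K$ be as in Lemma 1.3 and let $L=6K/s$. The times at which $|z|<L|a|$ contribute at most $2sL|a|$ to the integral. Divide the unit sphere into finitely many Borel sets of diameter at most $1/K$, and sort the remaining times according to the set containing $z/|z|$. Let $J$ be a nonempty class and let $\sigma=\inf_JH/|z|$.

Fix $t\in J$, and set $\tau=2K|a|/|z|\le s$ and $y^\pm=\tau z\pm a$. Then $0<|y^\pm|\le3K|a|$, and the directions of $y^\pm$ are within $1/K$ of $z/|z|$. They are therefore within $2/K$ of $\tilde z/|\tilde z|$, where $\tilde z,\tilde H$ correspond to any time in $J$. Lemma 1.3 gives $D_g(\frac12|\tilde z|\,y^\pm/|y^\pm|)\le K\tilde H$. Since $|y^\pm|/s\le|\tilde z|/2$, convexity and passage to the infimum yield
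$$sD_g(y^\pm/s)\le2K\sigma|y^\pm|\le6K^2\sigma|a| .$$
In particular $\sigma>0$. Following the ray through $(t,\gamma(t)+a)$, we have $G(t\pm\tau,a\pm\tau z)=\theta(t)\pm\tau D_g(z)$, so that
$$G(t-\tau,-y^-)\le\theta(t)\le G(t+\tau,y^+).$$
By (2), $|\theta|\le6K^2\sigma|a|$ on $J$. As $\theta$ is monotone,
$$\frac\sigma2\int_J|z|\,dt\le\int_J-\theta'(t)\,dt\le12K^2\sigma|a| .$$
It remains to divide by $\sigma$ and add over the classes. ∎

Let us call a *flow* a compact subset of $\mathbb R\times Y$ given as a union of disjoint segments $\{(t,x+tV):t\in I\}$, with a continuous velocity $V$. A sequence of flows $(E_j,V_j)$ will be called *saturated* if:

(i) the time intervals exhaust $\mathbb R$ and $1_{E_j}\to1$ in $L^1_{\rm loc}$;

(ii) for each $R$ one has $|S_t|\le(1+o(1))|S_{t'}|$ as $j\to\infty$, uniformly for $|t|,|t'|\le R$ and for Borel sets $S$ of segments;

(iii) the conclusion of Lemma 2.1 holds with a constant $C$ independent of $j$.

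Let $M_j$ be the image, under $x\mapsto(x,V_j(0,x))$, of Lebesgue measure on the section of $E_j$ at $t=0$.

**PROPOSITION 2.2.** *If a saturated sequence is such that $M_j\to M$ vaguely on $Y\times Y$, then $M=0$ or $M=dx\otimes\delta_c$ for some $c\in Y$.*

*Proof.* Set $V_j=\infty$ off $E_j$, and let compactly supported functions vanish at $\infty$. By (ii), for $\psi\in C_c(Y\times Y)$,
$$\int\psi(x-tV_j,V_j)\,dx\to M(\psi)\quad\text{locally uniformly in }t.\tag{3}$$

On $E_j$ let $\xi_j=(1,V_j)/|(1,V_j)|$. By (ii), over a bounded time interval, Lebesgue measure on $E_j$ agrees up to a factor $1+o(1)$ with the product of $dt$ and a measure on the set of segments. This has two consequences. First, for fixed $r$ the map $Z\mapsto Z+r\xi_j(Z)$ changes the measure of bounded sets by a factor $1+o(1)$. Second, suppose $h\ge0$ has arc length integral at most $\kappa$ on each segment, and a fixed bounded set $B$ contains $[Z,Z+r\xi_j(Z)]$ whenever $h(Z)>0$. Then
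$$\int h\le(1+o(1))\,\kappa|B|/r .\tag{4}$$

Since $|\Delta_a\xi_j|\le2|\Delta_aV_j|/|(1,V_j)|$, the function $h_j^a=1_{E_j^a}|\Delta_a\xi_j|$ has arc length integral at most $2C|a|$ on each segment. Moreover,
$$|\Delta_a\xi_j(Z)|\le h_j^a(Z)+h_j^{-a}(Z+a)\quad\text{for almost all }Z\in E_j\cap(E_j-a).\tag{5}$$

*Step 1: compactness.* Let $\chi\in C^1_c(Y)$. Then $\chi(V_j)$ is a Lipschitzian function of $\xi_j$. By (i), (5) and (4) with $r=1$, for each ball $B$ and each $|a|\le1$,
$$\limsup_j\int_B|\Delta_a\chi(V_j)|\le C_{B,\chi}|a| .$$
By (3), the mollifications of $\chi(V_j)$ in the variable $x$ converge pointwise. It follows that $\chi(V_j)$ converges in $L^1_{\rm loc}$. Passing to a subsequence, we get that $V_j$ converges almost everywhere to a map $V$ with values in $Y\cup\{\infty\}$, and for almost every $t$
$$\int\psi(x-tV,V)\,dx=M(\psi)\qquad\text{for all }\psi\in C_c(Y\times Y).\tag{6}$$
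The spatial derivatives of each $\chi(V)$ are locally finite measures. From (6) we obtain $\partial_t\chi(V)+\operatorname{div}_x(V\chi(V))=0$. Hence $\chi(V)\in BV_{\rm loc}(\mathbb R\times Y)$.

*Step 2: there are no jumps.* Suppose $\chi(V)$ has an approximate jump point. Dilations about that point and a diagonal choice give a saturated sequence, which in this step we also denote by $(E_j,V_j)$, with the following property. On two half-spaces $\{\pm\langle\nu,Z\rangle>0\}$, $|\nu|=1$, the functions $\chi(V_j)$ converge in $L^1_{\rm loc}$ to two distinct constants.

Since $\chi(V_j)$ is constant on segments, for each $r\in\mathbb R$ the set of $Z$ such that $Z$ and $Z+r\xi_j(Z)$ lie in opposite half-spaces has locally vanishing measure. If $|Z|\le R$ and $|\langle\nu,\xi_j(Z)\rangle|\ge\varepsilon$, this situation occurs for one of the values $r=\pm2R/\varepsilon$. Thus $\langle\nu,\xi_j\rangle\to0$ locally in measure. One of the two constants is nonzero, and on its half-space $V_j$ is bounded outside a set of locally vanishing measure. So $\nu$ is not parallel to the time axis, and we can choose $a\in Y$ with $\langle\nu,(0,a)\rangle=1$.

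For large $R$ let $\Sigma=\{|Z|\le R,\ -1<\langle\nu,Z\rangle<0\}$. The sets $\Sigma$ and $\Sigma+a$ lie in opposite half-spaces, so
$$\liminf_j\int_{\Sigma\cap E_j\cap(E_j-a)}|\Delta_a\xi_j|\ge c_0R^m$$
with $c_0>0$ independent of $R$. Now use (5), and discard from $\Sigma$ and $\Sigma+a$ the points where $|\langle\nu,\xi_j\rangle|>1/R$. Apply (4) with $r=R$ and $B=\{|Z|\le2R+|a|,\ |\langle\nu,Z\rangle|\le2\}$. The upper limit of the same integral is then $O(R^{m-1})$, a contradiction.

By the slicing theorem [2, Theorem 3.108], $\chi(V)$ is therefore continuous and locally of bounded variation on almost every line parallel to a given coordinate vector $e_i$ of $Y$. On a bounded part of such a line, the set where $|\Delta_{he_i}\chi(V)|>\varepsilon$ is empty for small $h$. Its length is always at most $h/\varepsilon$ times the variation on a slightly larger part. Dominated convergence, applied to finitely many $\chi$, shows that for each bounded set $B$ and all $\varepsilon,R>0$,
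$$\bigl|\{Z\in B:\ \min(|V(Z)|,|V(Z+he_i)|)\le R,\ |\Delta_{he_i}V(Z)|>\varepsilon\}\bigr|=o(h).\tag{7}$$

*Step 3: large times.* Let $\alpha,\beta\in C_c^1(Y)$ be nonnegative. Let $\psi\in C_c(Y\times Y)$ be nonnegative and equal to $1$ within distance $3$ of $\operatorname{supp}\alpha\times\operatorname{supp}\beta$. Put
$$\Psi=\alpha(x-tV)\beta(V),\qquad\Xi=\psi(x-tV,V),\qquad N_a=\min(\Xi,\Xi(\cdot+a))\,|\Delta_aV| ,$$
with $N_a=0$ where the minimum vanishes. The function $\psi(x-tV_j,V_j)$ is constant on segments. So (ii), (iii) and Fatou's lemma give $\int_{\mathbb R\times Y}N_a\le2C|a|M(\psi)$. Consequently the numbers
$$\varepsilon_R=\liminf_{h\downarrow0}\frac1h\sum_i\int_{R<t<2R}N_{he_i},\qquad R=1,2,4,\dots,$$
have a finite sum, and they tend to $0$.

Consider the strip $R<t<2R$. By (7), outside a set of measure $o(h)$, we have $|\Delta_{he_i}V|\le1/(2R)$ wherever $\Delta_{he_i}\Psi\ne0$. Then $\Xi=1$ at both points, and
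$$|\Delta_{he_i}\Psi|\le|\alpha(x-tV+he_i)-\alpha(x-tV)|\,\beta(V)+C'RN_{he_i},$$
where $C'$ depends only on $\alpha$ and $\beta$. We integrate, use (6), divide by $hR$ and let $h\downarrow0$. With $\|\cdot\|$ denoting total variation, we obtain
$$\frac1R\int_R^{2R}\sum_i\|\partial_i\Psi(t,\cdot)\|\,dt\le M\Bigl(\sum_i|\partial_i\alpha|\otimes\beta\Bigr)+C'\varepsilon_R .$$

Let $q=m/(m-1)$. The Gagliardo–Nirenberg inequality states that $2m\|u\|_{L^q}\le\sum_i\|\partial_iu\|$ for compactly supported $u\in BV(Y)$. By (6), the $L^q$ norm of $\Psi(t,\cdot)$ is $M(\alpha^q\otimes\beta^q)^{1/q}$. Let $R\to\infty$, and then let $\beta$ increase to $1_U$, where $U$ is bounded and open. Writing $M(\cdot\times U)=\varrho\,dx$, with $0\le\varrho\le1$, we get
$$2m\Bigl(\int\alpha^q\varrho\Bigr)^{1/q}\le\int\sum_i|\partial_i\alpha|\,\varrho .$$
This inequality extends to Lipschitzian $\alpha$.

Suppose $\varrho\ne0$. Let $\mu(r)$ be the integral of $\varrho$ over the cube of side $2r$ centered at a point of its support. Letting $\alpha$ tend to the characteristic function of this cube gives $2m\mu^{1/q}\le\mu'$ almost everywhere. Hence $\mu(r)\ge(2r)^m$ for all $r$, that is, $\varrho=1$. If $M\ne0$, we apply this to the neighborhoods $U$ of a point $c$ in the support of the second marginal of $M$. Since the first marginal is at most $dx$, we get $M=dx\otimes\delta_c$. ∎

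**PROPOSITION 2.3.** *The velocity is countably Lipschitzian on $\Lambda_{t_0}$.*

*Proof.* For $t_1\in I$ and $\gamma\in\Lambda$ set
$$\omega_r(t_1,\gamma)=\sup_{\rho\le r,\ \tau>0}\frac{|\{(t,x)\notin E:\ t\in I,\ |t-t_1|\le\tau,\ |x-\gamma(t)|\le\rho\}|}{\tau\rho^m}.$$
By Lemma 1.5(b) and Fubini's theorem, for almost every $\gamma$ the point $\gamma(t)$ is a density point of $\Lambda_t$ for almost every $t$. For such $\gamma$, the functions $t\mapsto\sup_{\rho\le r}\rho^{-m}|B(\gamma(t),\rho)\setminus\Lambda_t|$ decrease to $0$ in $L^1(I)$ as $r\downarrow0$. The maximal inequality in the variable $t$ gives $\omega_r(t_1,\gamma)\to0$ for almost every $t_1$.

Fix $t_1$ in the interior of $I$ such that $\omega_r\to0$ almost everywhere on $A=\Lambda_{t_1}$. By Egorov's theorem, almost every $x_0\in A$ is a density point of a set $A'\subset A$ on which the convergence is uniform. For such an $x_0$ and small $\rho$, let $\delta(\rho)$ be the infimum of the numbers $\delta$ such that, for some center $c\in Y$,
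$$|\{x\in A\cap B(x_0,\rho):|v(x)-c|\le\delta\}|\ge(1-2^{-m-2})\,|B(x_0,\rho)| .\tag{8}$$

We claim that $\delta(\rho)=O(\rho)$. Otherwise there are $\rho_j\to0$ such that $\delta_j=\delta(\rho_j)$ satisfies $\tau_j:=\rho_j/\delta_j\to0$. Take the set in (8) for $\rho_j$ and $2\delta_j$. For large $j$ it meets $A'$. Let $\gamma_j$ be the ray through a common point, and let $v_j$ be its velocity. Rescale $E$ by means of
$$(t,x)\mapsto\bigl(t_1+\tau_jt,\ \gamma_j(t_1+\tau_jt)+\rho_jx\bigr).$$
The new velocity is $V_j=(v-v_j)/\delta_j$. The resulting sequence is saturated: (i) follows from the choice of $A'$, (ii) from Lemma 1.5(b), and (iii) from Lemma 2.1, whose estimate is invariant under this rescaling.

The measures $M_j$ give a mass bounded away from $0$ to $\{|x|\le2,\ |V|\le4\}$. By Proposition 2.2 a subsequence converges to some $dx\otimes\delta_c$. Along it, (8) eventually holds with $\rho_j$ and $\delta_j/2$, which contradicts the definition of $\delta_j$.

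Thus almost every point of $A$ lies, for some integer $L$, in the set $A_L$ of points $x_0$ at which (8) holds with $\delta=L\rho$ and a center $c(x_0,\rho)$, for all $\rho\le1/L$. Let $x_0,x_1\in A_L$ with $|x_1-x_0|\le\rho/2$. The sets in (8) for $(x_0,\rho)$ and $(x_1,\rho/2)$ meet, so
$$|c(x_0,\rho)-c(x_1,\rho/2)|\le\tfrac32L\rho .$$
By continuity of $v$, $c(x_0,\rho)\to v(x_0)$ as $\rho\to0$. Taking $x_1=x_0$ and summing gives $|c(x_0,\rho)-v(x_0)|\le3L\rho$. Taking $\rho=2|x_1-x_0|\le1/L$ then gives $|v(x_1)-v(x_0)|\le12L|x_1-x_0|$. So $v$ is countably Lipschitzian on $A$, and Lemma 1.6 applies. ∎

## 3. OSCILLATING PROXIMAL MAPPINGS

In this section we suppose that $\Gamma$ is not $\sigma$-ample. Let $\Gamma_0$ be the set of points of $\Gamma$ having no $\sigma$-ample neighborhood in $\Gamma$. By Lindelöf's theorem $\Gamma\setminus\Gamma_0$ is $\sigma$-ample. Hence $\Gamma_0$ is nonempty, and none of its nonempty relatively open subsets is ample.

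**LEMMA 3.1.** *Let $g=(v,p)\in\Gamma_0$, let $\ell$ be an affine function with gradient $p$, and let $\Pi$ be a cube. Let $\varepsilon>0$ and let $N\ge10$ be an integer. Then there exist $g_i=(v_i,p_i)\in\Gamma_0$, $i=1,2$, within distance $\varepsilon$ of $g$, disjoint open sets $W_1,W_2$, a vector $a$, and a function $\Phi$ on $W=W_1\cup W_2$ with gradient $p_i$ on $W_i$, such that:*

(a) *$|\Pi\setminus W|\le8|\Pi|/N$, and $|\Phi-\ell|\le\varepsilon$ on $\Pi\cap W$;*

(b) *$W_1+a=W_2$, $W_2+a=W_1$, and $|v_2-v_1|=N|a|>0$;*

(c) *$\Phi(w')-\Phi(w)<k(v_i+w'-w)-k(v_i)$ for $w\in W_i$ and $w'\in W\setminus\{w\}$.*

*Proof.* Arbitrarily near $g$ there are $g_1,g_2\in\Gamma_0$ violating (A) with $c=1/(4N^3)$. Then $z=v_2-v_1\ne0$ and $H>0$. Let $\ell_i$ be the affine minorant of $k$ defined by $g_i$, and let $\bar v=(v_1+v_2)/2$. Set
$$\kappa(y)=\bigl(k-\tfrac12(\ell_1+\ell_2)\bigr)(\bar v+y),\qquad\pi=\tfrac12(p_2-p_1),\qquad y_i=v_i-\bar v,\qquad\delta=|z|/N^2 .$$
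We have $\kappa(y)\ge\frac12|(\ell_2-\ell_1)(\bar v+y)|$, with equality at $y_1$ and $y_2$. Also $\kappa(y_1)+\kappa(y_2)=H/2$, so $\kappa(0)\le H/4$. Therefore, for all $b\in Y$,
$$\kappa(y_i+b)-\kappa(y_i)\ge|\langle\pi,b\rangle|-H.\tag{9}$$

Multiply the vector violating (A) by $4N$. By convexity the second difference then exceeds $4NH$, so some point of norm at most $\delta$ lies outside the convex set $\{\kappa\le2NH\}$. By separation there is a unit vector $n$ such that $\langle y,n\rangle<\delta$ on this set. In particular $|\langle y_i,n\rangle|<\delta$. By convexity along half-lines from $0$,
$$\kappa(y)\ge NH\langle y,n\rangle/\delta\qquad\text{whenever }\langle y,n\rangle\ge\delta.\tag{10}$$

Let $a=N\delta n$. With constants $\xi_0,\zeta_0$ to be chosen, put
$$\xi(w)=\frac{\langle w,n\rangle}\delta+\xi_0,\qquad\iota(w)=\Bigl\lfloor\frac{\xi(w)}N\Bigr\rfloor,\qquad\zeta(w)=\frac{\langle\pi,w-\iota(w)a\rangle}H+N\iota(w)+\zeta_0 .$$
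Let $W$ be the set where $\operatorname{dist}(\xi,N\mathbb Z)>3$ and $\operatorname{dist}(\zeta,N\mathbb Z)>1$. Let $W_2$ be the part of $W$ where $\zeta\in(0,N)+2N\mathbb Z$, and let $W_1$ be the rest. Translation by $a$ adds $N$ to both $\xi$ and $\zeta$, which gives (b). Averaging over $\xi_0,\zeta_0\in[0,N]$, we can arrange that $|\Pi\setminus W|\le8|\Pi|/N$. Define
$$\varphi=H\operatorname{dist}(\zeta,2N\mathbb Z)+(N+2)H\iota,\qquad\Phi=\tfrac12\langle p_1+p_2,\cdot\rangle+\varphi+\text{const}.$$
The gradient of $\Phi$ on $W_i$ is $p_i$. The oscillation of $\varphi$ on $\Pi$ is at most
$$NH+(N+2)H\bigl(1+N\operatorname{diam}\Pi/|z|\bigr).$$
Since $H\le|p_2-p_1||z|$, this tends to $0$ as $g_1,g_2\to g$. So (a) can be ensured.

With $b=w'-w$, assertion (c) reads $\varphi(w')-\varphi(w)<\kappa(y_i+b)-\kappa(y_i)$. Let $l=\iota(w')-\iota(w)$.

If $l\le-1$, the left side is at most $-2H$, and (9) applies.

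If $l\ge1$, then $\langle y_i+b,n\rangle/\delta\ge(l-1)N+5\ge5l$. By (10) the right side is at least $5lNH-H/2$. The left side is at most $NH+l(N+2)H$, which is smaller.

If $l=0$ and a multiple of $N$ separates $\zeta(w)$ from $\zeta(w')$, the left side is at most $|\langle\pi,b\rangle|-2H$, and (9) applies.

In the remaining case $\Phi(w')-\Phi(w)=\langle p_i,b\rangle$, and (c) follows from strict convexity. ∎

**PROPOSITION 3.2.** *There are a compact set $A$ of positive measure and a function $f$ such that $P^f$ is not Lipschitzian on any subset of $A$ of positive measure. One can take $f$ continuous on a compact domain, with oscillation less than $1/2$ there.*

*Proof.* We construct decreasing sets $A_j$, each a finite union of disjoint closed cubes $\Pi$. Each cube carries a pair $(v_\Pi,p_\Pi)\in\Gamma_0$. We also construct functions $\Phi_j$ on $A_j$, affine with gradient $p_\Pi$ on $\Pi$, such that
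$$\Phi_j(w')-\Phi_j(w)<k(v_\Pi+w'-w)-k(v_\Pi)\qquad(w\in\Pi,\ w'\in A_j\setminus\{w\}).\tag{11}$$
For $j=0$ take one cube and any pair in $\Gamma_0$.

Given stage $j$, apply Lemma 3.1 in each cube $\Pi$, with $\ell=\Phi_j$, $N=N_j=2^{j+6}$ and some $\varepsilon_j\le2^{-j}$. Let $a_\Pi$ be the resulting vector. Choose finitely many disjoint closed cubes of diameter at most $2^{-j}$ in $\Pi\cap W$, covering all of $\Pi$ but a measure $9|\Pi|/N_j$. Give the pair $g_i$ to those contained in $W_i$, and set $\Phi_{j+1}=\Phi$ on them.

Inequality (11) holds at stage $j+1$ for points of the same cube $\Pi$, by Lemma 3.1(c). For points of different cubes it persists by compactness if $\varepsilon_j$ is small. We also take $\varepsilon_j$ so small that $|\Pi\cap(\Pi-a_\Pi)|\ge0.9|\Pi|$, and that $\varepsilon_j\le2^{-j}|a_{\Pi'}|$ for all cubes $\Pi'$ of earlier stages.

The set $A=\bigcap A_j$ has positive measure. On it the velocities and the functions $\Phi_j$ converge uniformly to continuous maps $v$ and $\Phi$. By Lemma 3.1(b), if $\Pi$ is a cube of stage $j$ and $w,\,w+a_\Pi\in A\cap\Pi$, then
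$$|v(w+a_\Pi)-v(w)|\ge(N_j-2)|a_\Pi| .$$
Let $A'\subset A$ be compact and of positive measure. The union of the cubes of stage $j$ meeting $A'$ decreases to $A'$. So for all large $j$ some cube satisfies $|A'\cap\Pi|\ge0.9|\Pi|$, and then $A'\cap\Pi$ contains a pair $w,\,w+a_\Pi$. Thus $v$ is not Lipschitzian on $A'$.

Replacing $A$ by a small compact part of positive measure, we may suppose that $\Phi-k\circ v$ has oscillation less than $1/2$. Define
$$f(x)=\max_{w'\in A}\bigl(\Phi(w')-k(w'-x)\bigr)\quad\text{for }x\in\{w-v(w):w\in A\},$$
and $f=\infty$ elsewhere. For $w\in A$ we have $f(x)+k(w-x)\ge\Phi(w)$ for all $x$. By the limit of (11), equality holds at $x=w-v(w)$. Hence $w-v(w)\in P^f(w)$, and $f$ has the required properties. ∎

## 4. CHARACTERIZATION OF KERNELS AND NORMS

**THEOREM 4.1.** *For a strictly convex coercive kernel $k$ on $\mathbb R^m$, $m\ge2$, the following assertions are equivalent.*

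(a) *The graph of $\partial k$ is $\sigma$-ample.*

(b) *For every proper, lower semicontinuous, bounded below function $f$, the multimapping $P^f$ is approximately differentiable almost everywhere.*

*When they hold, $(t,w)\mapsto V_t(w)$ is countably Lipschitzian on $(0,\infty)\times\mathbb R^m$.*

*Proof.* Proposition 3.2 shows that (b) implies (a). Suppose $\Gamma$ is a countable union of ample sets, which we may take closed, and let $t_0>0$. By Lemma 1.5(a), Rademacher's theorem and inner regularity, almost all of $Y$ is covered by countably many sets $\Lambda_{t_0}$ with $\Lambda$ as in Section 2. By Proposition 2.3, $V_{t_0}$ is countably Lipschitzian. Taking $t_0=1$ gives (b). The last assertion follows from Lemmas 1.5(a) and 1.6. ∎

**COROLLARY 4.2.** *Let $k$ be a kernel and consider the transport cost $k(w-x)$. If the graph of $\partial k$ is $\sigma$-ample, every optimal map from an absolutely continuous probability measure $\mu$ to a probability measure $\nu$, both compactly supported, is approximately differentiable $\mu$-almost everywhere. Otherwise this fails for some $\mu$ and $\nu$ with bounded densities and compact supports.*

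*Proof.* By Kantorovich duality (see [9]), a map carrying $\mu$ to $\nu$ is optimal exactly when it is $\mu$-almost everywhere a selection of $P^f$, for some $f$ continuous on the support of $\nu$ and infinite elsewhere. This gives the first assertion.

For the second, replace the function $f$ of Proposition 3.2 by $2f(\cdot/2)$. Then $V_2$ is not countably Lipschitzian on some cube. Let $\mu$ be uniform on that cube, and let $\nu$ be its image under $w\mapsto w-V_2(w)$. By (1) and Lemma 1.4(a) this map selects a minimizer of $F_1+k(w-\cdot)$, so it is optimal. By Lemma 1.5, the density of $\nu$ is bounded by $2^m$ times the maximal density of $\mu$. ∎

Now let us turn to best approximation. For a normed space $X$ let
$$\Gamma_X=\{(u,q)\in X\times X^*:\|u\|=\|q\|=q(u)=1\}.$$
Ampleness of a subset of $\Gamma_X$ refers to (A) with the norm in place of $k$.

**THEOREM 4.3.** *Let $X$ be a strictly convex normed space of finite dimension $n\ge3$. The metric projection onto every nonempty closed subset of $X$ is approximately differentiable almost everywhere if and only if $\Gamma_X$ is $\sigma$-ample. If $\Gamma_X$ is not $\sigma$-ample, the property fails for some compact set.*

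*Proof.* For $(u_0,q_0)\in\Gamma_X$ consider the kernel $k(v)=\|u_0+v\|$ on $Y=\ker q_0$, and put $u(v)=(u_0+v)/k(v)$. The graph of $\partial k$ corresponds to $\{(u,q)\in\Gamma_X:q_0(u)>0\}$ through $u=u(v)$ and $p=q|_Y$.

Let us check that ample sets correspond to each other when $v$ stays bounded. The map $u(\cdot)$ is then bi-Lipschitzian. The function $D_q=\|\cdot\|-q$ is sublinear and vanishes at $u$. The quantity $H$ equals $D_q(u')+D_{q'}(u)$ on the sphere, and it equals $k(v')D_q(u')+k(v)D_{q'}(u)$ for the kernel. These two values are comparable. By Lemma 1.3 and homogeneity, each of the two conditions says that $D_q=O(H)$ on a ball of $X$ of radius comparable with $\|u'-u\|$. The centers are respectively $\frac12(u+u')$ and $\frac12(k(v)u+k(v')u')$. Each center is the sum of a fixed positive multiple of the other and a bounded nonnegative combination of $u$ and $u'$. Sublinearity gives the equivalence. Therefore $\Gamma_X$ is $\sigma$-ample if and only if all these kernels satisfy Theorem 4.1(a).

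Suppose they do, and let $C$ be closed and nonempty. On $C$ the projection is the identity. Almost every $w_0\notin C$ is a point of differentiability of $d_C$, and so has a unique nearest point $c_0$. Put the origin at the midpoint of $[c_0,w_0]$. Take $u_0=w_0/\|w_0\|$, a norming functional $q_0$, and $f=d_C|_Y$.

If $y=tu_0+w$ is near $w_0$ and $c\in P_C(y)$, then $c$ is near $c_0$, so $[c,y]$ meets $Y$ at a point $x$. This point minimizes
$$f(x)+\|y-x\|=f(x)+tk\bigl((w-x)/t\bigr).$$
Hence $c=y-d_C(y)\,u(v)$ for some $v\in V_t(w)$. By Theorem 4.1, $P_C$ is countably Lipschitzian near $w_0$. Countably many such neighborhoods cover almost all of $X\setminus C$.

Conversely, suppose that one of the kernels does not satisfy Theorem 4.1(a). Take $f$ as in Proposition 3.2, with domain $\Omega$ and maximum $\beta$ on $\Omega$. Let $C$ be the union of the closed balls with centers $x\in\Omega$ and radii $\beta-f(x)<1/2$. This set is compact. For $y=tu_0+w$ with $t>1/2$ we have $d_C(y)=F_t(w)-\beta>0$, and $y-d_C(y)u(v)\in P_C(y)$ for each $v\in V_t(w)$. If $P_C$ were countably Lipschitzian, so would be $V_t$ for almost every $t>1/2$. Lemmas 1.5(a) and 1.6 would give the same for $V_1$, a contradiction. ∎

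The criterion covers kernels with very degenerate curvature.

**COROLLARY 4.4.** *Let a kernel $k$ be of class $C^2$ on an open set $O$ with countable complement. Suppose $O$ is covered by countably many real analytic submanifolds of $O$ on each of which $\nabla k$ is analytic. Then the assertions of Theorem 4.1 hold.*

*Proof.* The part of $\Gamma$ above a single point is ample. We show by induction on the dimension that the part above a connected submanifold $S$ of the given kind is $\sigma$-ample.

The map $\nabla k|_S$ is injective, so by the rank theorem it is an immersion outside a proper analytic subset of $S$. That subset is covered by countably many analytic submanifolds of smaller dimension, to which the induction hypothesis applies. At any other point of $S$, the positive semidefinite Hessian of $k$ is injective on the tangent space, hence positive definite on it. For pairs in $S$ near such a point, $H\ge c|z|^2$ for some $c>0$, while the left side of (A) is $O(|b|^2)$. ∎

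In particular, Theorem 4.3 gives a positive answer for every norm in dimension $n\ge3$ which is real analytic off $0$. For an analytic norm, Theorem 4.1 likewise gives a positive answer for the kernels $\|\cdot\|^q/q$, $q>1$, and $\exp\|\cdot\|-1$ of [15].

**EXAMPLES.** (a) Let $1<p,q<\infty$. The kernel $\|\cdot\|_p^q$ on $\mathbb R^m$, $m\ge2$, and the space $\ell_p^n$, $n\ge3$, satisfy our conditions if and only if $p\ge2$.

For $p\ge2$, apply Corollary 4.4 to the sets defined by prescribing the sign, or the vanishing, of each coordinate. For metric projections this half can also be deduced from [4, 16].

For $p<2$, take a compact smooth arc on which the first coordinate vanishes and the others are positive; in the case of $\ell_p^n$, take it in the unit sphere. For pairs on this arc $H=O(|z|^2)$, whereas for $b=c|z|e_1$ the left side of (A) is of order $|z|^p$. An ample set can thus contain only finitely many points above the arc.

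(b) Let $\phi$ be a coercive convex $C^\infty$ function on $\mathbb R$ whose second derivative vanishes exactly on a Cantor set $Z$, and let $k(v)=\phi(v_1)+v_2^2$. For pairs in $Z\times\{0\}$ one has $H=o(|z|^2)$ uniformly, while the left side of (A) is $2|b|^2$ for $b$ parallel to $e_2$. An ample set again contains only finitely many points above $Z\times\{0\}$. So analyticity cannot be replaced by $C^\infty$ smoothness in Corollary 4.4.
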